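\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\cH}{\mathcal H}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\cM}{\mathcal M}
\newcommand{\cJ}{\mathcal J}
\newcommand{\id}{\mathrm{id}}
\newcommand{\rr}{\mathrm r}
\newcommand{\cc}{\mathrm c}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\Nb}{Nb}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Quantum Locally Correctable Subsystem Codes:\\ Existence and a Tight Singleton-like Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
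We study local erasure repair in subsystem codes that need not be stabilizer codes. A repair must restore membership in the code space and preserve the logical state exactly, but it may change the gauge state. We show that quantum locally correctable codes, which are impossible as subspace codes, exist in this model, and we determine their asymptotic parameters. Suppose that a code of length $n$ has rate $R>0$ and relative distance $\Delta$, and that each qudit can be repaired from $r=o(n)$ others while an arbitrary fraction $\varepsilon\in(0,\Delta]$ of the qudits is unavailable. Then, asymptotically, $R+2\Delta+\varepsilon\le1$ and $r=\Omega(\log n)$. Whenever $R+2\Delta+\varepsilon<1$, a probabilistic construction gives an infinite family of such codes with $r=O(\log n)$ over a large fixed alphabet. We also obtain qubit codes of any rate below one, with linear distance, in which every qubit has $t$ disjoint helper sets of size $O(\log t)$, for $t$ up to order $n/\log n$. No subsystem stabilizer code that encodes information has two disjoint helper sets for every qudit.
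\end{abstract}

\section{Introduction}

A quantum locally recoverable code (qLRC) allows a lost qudit to be repaired with the help of at most $r$ other qudits. In a storage system, some of these helpers may themselves be lost or busy. Classical codes handle this through \emph{availability}, where each symbol has several disjoint helper sets, or through \emph{local correctability}, where local repair remains possible when any constant fraction of the symbols, up to a given threshold, is missing.

Golowich and Guruswami~\cite{GG} introduced qLRCs and proved that neither property extends to ordinary quantum codes: a qudit with two disjoint helper sets is in the same fixed state in every codeword~\cite[Thm.~74]{GG}. Subsequent work has therefore pursued substitutes. The $(r,\delta)$-qLRCs of Galindo \emph{et al.}~\cite{GHMM} correct several erasures inside one recovery set. Bu \emph{et al.}~\cite{BGL} and Stylianou \emph{et al.}~\cite{SRBB} allow the helper sets of a qudit to intersect. Kshirsagar \emph{et al.}~\cite{KMS} obtain disjoint helper sets with entanglement assistance, in which every repair may also access a register that is never erased.

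Two recent papers relax the usual assumptions in different directions. Stylianou and Boche~\cite{SB}, whose work is our starting point, drop the stabilizer structure. They give a local Knill--Laflamme (KL) condition for exact recovery, and Singleton-like bounds for pure codes with disjoint recovery blocks. Zhang \emph{et al.}~\cite{ZMWG} keep the stabilizer structure but pass to subsystem codes~\cite{KLP}, so that a repair may change the gauge state. This is a quantum counterpart of functional repair~\cite{Dimakis}. Neither relaxation alone permits availability (Corollary~\ref{cor:stab}).

We show that the two together permit even local correctability, and we find its exact asymptotic cost. If a subsystem code with $k>0$ logical qudits and distance $d$ can repair any one of $e$ missing qudits from $r\le e$ surviving ones, then
\begin{align*}
k\le n-2(d-1)-(e-r).
\end{align*}
For $e$ linear in $n$ and positive rate, this bound is approached over large fixed alphabets with $r=O(\log n)$, and this order of $r$ is optimal (Theorem~\ref{thm:main}). In particular, for $0<\varepsilon<1/3$, the supremum of the rates at which a fraction $\varepsilon$ of erasures can be corrected with sublinear locality is $1-3\varepsilon$. For global correction it is $1-2\varepsilon$. Subspace codes and subsystem stabilizer codes require $r\ge e$, so the gain in locality is exponential. We also construct codes with availability $t$ and locality $O(\log t)$, again of optimal order, both over qubits and arbitrarily close to the quantum Singleton bound (Theorem~\ref{thm:avail}).

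Our repairs do not give the lost qudit its former content. They replace it by a blank qudit and run a few decoding steps elsewhere in the code, in the spirit of lazy repair in classical storage~\cite{Liquid}. We prove that this keeps the full distance and the ability to repair after arbitrarily many adversarial losses, without any external record of past repairs. The main tool is a decoder for quantum Tanner codes~\cite{PK,LZ22} whose local steps can be run in any order. It builds on the local minimum-weight estimates and the mismatch of Leverrier and Z\'emor~\cite{LZ23}; related decoders appear in~\cite{DHLV,GPT,Gu}. We combine it with distance amplification~\cite{AEL,BGG} and with a majority rule reminiscent of quorum systems~\cite{Gifford}.

\section{Preliminaries}

Write $\cH=(\mathbb C^q)^{\otimes n}$, and $\cH_X$ for the qudits in $X\subseteq[n]$. A \emph{subsystem code} is a subspace $\cQ\subseteq\cH$ with an identification $\cQ\cong L\otimes G$, where $L$ is the logical system and $G$ is the gauge system. Put $K=\dim L$ and $k=\log_qK$. A \emph{subspace code} has $\dim G=1$. A set $X$ is \emph{correctable} if some channel $\cD_X$ from $\cH_{X^c}$ to $L$ satisfies $\cD_X\circ\Tr_X=\Tr_G$ on all states supported on $\cQ$. The distance $d$ is the least size of a set that is not correctable.

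\begin{definition}[Repair]\label{def:repair}
A set $H\subseteq[n]\setminus\{i\}$ is a \emph{helper set} for qudit $i$ if there is a channel $\cR$ from $\cH_H$ to $\cH_{H\cup\{i\}}$ such that
\begin{align*}
\Phi:=(\cR\otimes\id)\circ\Tr_i
\end{align*}
acts on states supported on $\cQ$ as $\id_L\otimes\Lambda$, for some channel $\Lambda$ on $G$. We call $\Phi$ a \emph{repair}.
\end{definition}

This is~\cite[Def.~III.1]{ZMWG} for one erasure, without the stabilizer assumption. For $\dim G=1$ it is the exact recovery used in~\cite{GG,SB}. As in those papers, repairs are noiseless.

\begin{definition}[Availability and local correctability]
Let $r\ge1$ and $1\le e\le n$. A subsystem code has \emph{locality $r$ and availability $t$} if every qudit has $t$ pairwise disjoint helper sets of size at most $r$. It is an \emph{$(r,e)$-quantum locally correctable code (qLCC)} if, for every $E\subseteq[n]$ with $|E|\le e$, every $i\in E$ has a helper set of size at most $r$ disjoint from $E$.
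\end{definition}

\begin{remark}
In an $(r,e)$-qLCC the qudits of $E$ can be repaired one at a time, so $d>e$. Choosing helper sets greedily shows that the code has availability $\lceil e/r\rceil$.
\end{remark}

\subsection{An entropy bound}

We use the standard argument behind the quantum Singleton bound (see~\cite{GHW}) in the following form.

\begin{lemma}\label{lem:entropy}
Consider a state on registers $F,Y_1,Y_2,C$ with $\dim F=K$. Suppose that, for each $j\in\{1,2\}$, some channel on $Y_jC$ outputs a system maximally entangled with $F$. Then $K\le\dim C$.
\end{lemma}
\begin{proof}
Data processing gives $S(F|Y_jC)\le-\log K$. Weak monotonicity gives $S(F|Y_2)\ge-S(F|Y_1C)\ge\log K$. Hence $2\log K\le I(F:C|Y_2)\le2\log\dim C$.
\end{proof}

In particular, disjoint correctable sets $A,B$ satisfy $k\le n-|A|-|B|$.

\subsection{Expansion}

Let $P$ be a doubly stochastic $N\times N$ matrix with second singular value at most $\lambda$. For $T\subseteq[N]$ we have $\|P\mathbf 1_T-\frac{|T|}{N}\mathbf 1\|_2^2\le\lambda^2|T|$. Thus, for $\xi>0$,
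\begin{align}
\#\Big\{g:(P\mathbf 1_T)(g)\ge\frac{|T|}{N}+\xi\Big\}\le\frac{\lambda^2|T|}{\xi^2}.\label{eq:sampler}
\end{align}

\section{Conditions for Local Repair}

We first give a KL-type condition, based on the usual passage from correctable errors to subsystems~\cite{KLV}. It shows that any memory that survives all sequences of repairs is a subsystem code in the sense above.

\begin{theorem}[Condition for repeated repair]\label{thm:KL}
Let $V:L\to\cH$ be an isometry, let $\mathfrak R$ be a family of channels on $\cH$, and let $d_0\ge0$. Suppose that for each $X$ with $|X|\le d_0$ there is a channel $\cD_X$ such that
\begin{align*}
\cD_X\circ\Tr_X\circ\,\Phi_j\circ\dots\circ\Phi_1(V\rho V^\dagger)=\rho
\end{align*}
for all states $\rho$, all $j\ge0$, and all $\Phi_1,\dots,\Phi_j\in\mathfrak R$. Then there is a subsystem code with logical system $L$ and $d>d_0$ on which every $\Phi\in\mathfrak R$ has the form $\id_L\otimes\Lambda$.
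\end{theorem}
\begin{proof}
Let $G$ be the span of all maps $A_j\cdots A_1V:L\to\cH$, where $j\ge0$ and the $A$'s are Kraus operators of members of $\mathfrak R$. Let $\{B_\mu\}$ be Kraus operators of $\cD_X\circ\Tr_X$. Every Kraus operator of the identity channel is a scalar, so $B_\mu Y$ is a scalar for each $Y\in G$. Hence
\begin{align*}
Y^\dagger Y'=\sum_\mu(B_\mu Y)^\dagger(B_\mu Y')=\langle Y,Y'\rangle\,\mathbb I_L
\end{align*}
defines an inner product on $G$, and $\psi\otimes Y\mapsto Y\psi$ is an isometry from $L\otimes G$ into $\cH$. Let $\cQ$ be its image.

A Kraus operator $A$ of $\Phi\in\mathfrak R$ acts on $\cQ$ by $\psi\otimes Y\mapsto\psi\otimes AY$, so $\Phi$ has the stated form. Each $B_\mu$ acts as $\mathbb I_L$ tensored with a linear functional on $G$. Trace preservation then gives $\cD_X\circ\Tr_X=\Tr_G$ on $\cQ$.
\end{proof}

The next theorem extends the obstruction of~\cite{GG} to encodings into mixed states.

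\begin{theorem}[The gauge state must change]\label{thm:nogo}
Suppose that every qudit has two repairs with disjoint helper sets, and that one state $\gamma$ of $G$ is fixed by the gauge channels of all these repairs. Then $K=1$.
\end{theorem}
\begin{proof}
Let $\omega=\Psi_{FL}\otimes\gamma$, where $\Psi$ is maximally entangled with a reference $F$. Fix a qudit $i$ with helper sets $A,B$, and let $C$ consist of $F$ and the remaining qudits. A channel on $A$ recovers $\omega$ from $\Tr_i\omega$, so $I(i:BC|A)=0$. By the structure theorem of~\cite{HJPW}, there is a decomposition $\cH_A=\bigoplus_aA_a'\otimes A_a''$ with
\begin{align*}
\omega=\bigoplus_ap_a\,\omega_{iA_a'}\otimes\omega_{A_a''BC}.
\end{align*}
Let $\Pi_a$ be the associated projectors on $A$, and let $\tau_a$ be the marginal of $\omega_{iA'_a}$ on $i$. Define $\Pi'_b$ and $\tau'_b$ in the same way using $B$. All these projectors commute with each other and with $\omega$.

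Suppose $\Pi_a\Pi'_b\omega\ne0$. By the first decomposition, its normalized marginal on $iA'_a$ is $\omega_{iA'_a}$. By the second, this marginal is a product of $\tau'_b$ and a state of $A'_a$. Therefore $\tau_a=\tau'_b$, and $\Pi_a\omega$ has $\tau_a$ as a tensor factor. Put $P_\tau=\sum_{a:\tau_a=\tau}\Pi_a$ and $P'_\tau=\sum_{b:\tau'_b=\tau}\Pi'_b$. It follows that
\begin{align}
P_\tau\omega=P'_\tau\omega=\tau\otimes\omega_\tau,\qquad\sum_\tau P_\tau\omega=\omega,\label{eq:classical}
\end{align}
for positive semidefinite operators $\omega_\tau$ on $ABC$.

Now let $\phi\in\supp\omega$ be a nonzero vector in which each of the qudits $1,\dots,i-1$ is a tensor factor. Choose $\tau$ with $P_\tau\phi=P'_\tau\phi\ne0$. Each $j<i$ lies outside $A$ or outside $B$, so it is still a tensor factor of this vector. By~\eqref{eq:classical}, the vector lies in $\supp\tau\otimes\supp\omega_\tau\subseteq\supp\omega$. Projecting qudit $i$ onto a suitable vector of $\supp\tau$ gives a nonzero vector of $\supp\omega$ in which $1,\dots,i$ are all tensor factors.

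By induction, $\supp\omega$ contains a nonzero vector that is unentangled with $F$. Every nonzero vector of $\supp\omega$ has Schmidt rank $K$ across this cut, so $K=1$.
\end{proof}

\begin{corollary}\label{cor:stab}
A subspace code or a subsystem stabilizer code with $K\ge2$ does not have availability two. If it is an $(r,e)$-qLCC, then $r\ge e$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:nogo} applies directly to subspace codes, where the statement is due to~\cite{GG}. The gauge group of a subsystem stabilizer code consists of Pauli operators $g$ that act trivially on $L$ and irreducibly on $G$. Since $g$ is a tensor product of one-qudit unitaries, $\rho\mapsto g\Phi(g^\dagger\rho g)g^\dagger$ is a repair with the same helper set as $\Phi$. So is its average over $g$. By Schur's lemma this average fixes the maximally mixed gauge state, and Theorem~\ref{thm:nogo} applies. Finally, $e>r$ would imply availability two.
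\end{proof}

\section{Singleton-like Bound for Subsystem qLCCs}

The ordinary Singleton bound uses two correctable sets. Local correctability supplies a third set, which can be repaired twice.

\begin{theorem}[Singleton-like bound]\label{thm:singleton}
Every subsystem $(r,e)$-qLCC with $K\ge2$ satisfies
\begin{align}
k\le n-2(d-1)-\max\{e-r,0\}.\label{eq:singleton}
\end{align}
\end{theorem}
\begin{proof}
Fix $I\subseteq[n]$ of size $\max\{e-r,0\}$. For $i\in I$, choose a helper set $H_i'$ of size at most $r$ disjoint from $I$. Since $|I\cup H'_i|\le e$, there is a second helper set $H''_i$ disjoint from $I\cup H_i'$. Let $\cR'_i$ and $\cR''_i$ be the corresponding channels. Regard their new qudits as distinct registers $i'$ and $i''$, and collect these into $I'$ and $I''$.

Start from a code state in which $L$ is maximally entangled with $F$, and discard $I$. For each $i\in I$ in turn, apply $\cR'_i\otimes\cR''_i$. Call the resulting state $\omega$.

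The channels $\cR_i'$ and $\cR''_i$ act on disjoint registers, and they do not touch any copy of another qudit of $I$. If $i''$ is discarded, their joint effect is thus a repair of $i$ from $H''_i$ followed by a repair of $i$ from $H'_i$. Consequently $\Tr_{I''}\omega$ arises from the initial state by a sequence of repairs. It is a code state on $I'\cup I^c$ in which $L$ is maximally entangled with $F$. Reversing the order within each pair shows the same for $\Tr_{I'}\omega$ on $I''\cup I^c$.

Partition $I^c=A\sqcup B\sqcup C$ with $|A|,|B|\le d-1$ and $C$ as small as possible. The logical system can be decoded from $I'AC$ and also from $I''BC$. Lemma~\ref{lem:entropy} gives $k\le|C|$. As $k>0$, the set $C$ is nonempty, so $|C|=n-2(d-1)-|I|$.
\end{proof}

No purity assumption is needed. For fixed $\delta$, the locality terms in the bounds of~\cite{GG,SB} are $O(n/r)$ and become negligible as $r$ grows. The last term of~\eqref{eq:singleton} stays linear in $n$ whenever $e$ is linear and $r=o(n)$.

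We bound the locality by random sampling, as in~\cite{KT}.

\begin{theorem}[Locality bound]\label{thm:locality}
A subsystem code with $K\ge2$, locality $r$ and availability $t$ satisfies
\begin{align*}
\max\{k,d\}\le n(1-2^{-r})^t.
\end{align*}
In particular, $t\le2^r\ln(n/\max\{k,d\})$.
\end{theorem}
\begin{proof}
Split $[n]=A_1\sqcup A_2$ uniformly at random. Let $B_j$ consist of the qudits of $A_j$ that have no helper set disjoint from $A_j$. The expectation of $|B_1|+|B_2|$ is at most $n(1-2^{-r})^t$. Fix a partition that does not exceed this value.

After $A_j$ is erased, we can repair the qudits of $A_j\setminus B_j$ and obtain a code state with only $B_j$ erased. If $|B_1|,|B_2|<d$, then $A_1$ and $A_2$ are both correctable, contrary to Lemma~\ref{lem:entropy}. Hence $d\le|B_1|+|B_2|$. The sets $A_j\setminus B_j$ are correctable, so also $k\le|B_1|+|B_2|$.
\end{proof}

\section{A Monotone Decoder for Quantum Tanner Codes}\label{sec:tanner}

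In our construction the adversary will influence which decoding steps are run, and in which order. We therefore need steps that never spread an error beyond a fixed small set, and that each make progress independently of the others.

\subsection{The code}

Given $R_0<1$, fix an odd $\nu\ge3$ with $(1-2/\nu)^2\ge R_0$. Let $w$ be a large multiple of $\nu$ such that $w-1$ is a prime congruent to $1$ modulo $4$. Such $w$ exist by Dirichlet's theorem. We use two known results.

First, there are arbitrarily large groups $\Gamma$ with a symmetric generating set $\Omega$ of size $w$ whose left and right random walks have second singular value at most $\lambda:=2/\sqrt w$~\cite{LPS}.

Second, call a pair of binary linear codes $C_1,C_2$ of length $w$ \emph{$\kappa$-product-expanding} if every matrix
\begin{align*}
y\in\cT:=C_1\otimes\mathbb F_2^w+\mathbb F_2^w\otimes C_2
\end{align*}
can be written as $y^\cc+y^\rr$, where the columns of $y^\cc$ lie in $C_1$, the rows of $y^\rr$ lie in $C_2$, and at most $|y|/(\kappa w)$ of these columns and rows are nonzero. Here $|y|$ is the Hamming weight. This forces both codes to have distance at least $\kappa w$. There is $\kappa\in(0,1]$, depending only on $\nu$, such that for all large $w$ some codes of dimensions $w/\nu$ and $w-w/\nu$ make both $(C_1,C_2)$ and $(C_1^\perp,C_2^\perp)$ $\kappa$-product-expanding (\cite{KP}; see~\cite[Thm.~6]{LZ23} and the remark following it).

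Following~\cite{LZ23}, take the vertex set $\Gamma\times\{00,01,10,11\}$. For $g\in\Gamma$ and $a,a'\in\Omega$, form a square whose corners, in cyclic order, are
\begin{align*}
(g,00),\quad(ag,01),\quad(aga',11),\quad(ga',10).
\end{align*}
Its sides are the edges. There are $n=|\Gamma|w^2$ squares. Let $\Sigma$ be the set of \emph{cells}, that is, vertices, edges and squares, so that $n\le|\Sigma|\le2n$. Let $\St(\sigma)$ be the set of squares containing the cell $\sigma$, and put $\St(S)=\bigcup_{\sigma\in S}\St(\sigma)$. For a vertex $v$, the labels $(a,a')$ identify $\St(v)$ with a $w\times w$ array. Its rows and columns are the sets $\St(\ell)$ of the edges $\ell$ at $v$, and a square has the same position in the arrays of all four corners.

Let $U_0$ contain the vertices of types $00$ and $11$, and let $U_1$ contain the others. Place a qubit on each square. Take $X$-stabilizers from $C_1\otimes C_2$ on the arrays of $U_0$, and $Z$-stabilizers from $C_1^\perp\otimes C_2^\perp$ on the arrays of $U_1$. They commute, because two such arrays are disjoint or share one row or column. Counting generators shows that the rate is at least $(1-2/\nu)^2\ge R_0$. Let $V_0$ be an encoding isometry.

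For a binary $w\times w$ matrix $y$, let $\widehat y$ be a minimum-weight element of $y+\cT$, chosen as a function of the coset. Put $\eta=\kappa^2/16$.

\begin{lemma}\label{lem:local}
If $|y|\le\eta w^2$, then $y+\widehat y=y^\cc+y^\rr$, with columns of $y^\cc$ in $C_1$ and rows of $y^\rr$ in $C_2$, such that $y$ has at least $\kappa w/4$ ones in every column where $y^\cc$ is nonzero and in every row where $y^\rr$ is nonzero.
\end{lemma}
\begin{proof}
Since $|y+\widehat y|\le2\eta w^2$, there is a decomposition with at most $\kappa w/8$ nonzero columns and rows. Let $z$ be a nonzero row of $y^\rr$. By minimality, $\widehat y$ has at most $|z|/2$ ones on the support of $z$, whereas $y+\widehat y$ has at least $|z|-\kappa w/8$ ones there. So $y$ has at least $|z|/2-\kappa w/8\ge\kappa w/4$ ones in that row. Columns are treated in the same way.
\end{proof}

\subsection{Closed sets of cells}

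For $S\subseteq\Sigma$, let $f(S)$ consist of
\begin{itemize}
\item the edges $\ell$ such that at least $\kappa w/8$ squares of $\St(\ell)$ belong to $S$ or have their side opposite to $\ell$ in $S$;
\item the vertices $v$ with $|\St(v)\cap\St(S\setminus\{v\})|\ge\eta w^2$.
\end{itemize}
The map $f$ preserves inclusion. Call $S$ \emph{closed} if $f(S)\subseteq S$. If $S$ is closed, then so is every set between $f(S)$ and $S$.

\begin{lemma}\label{lem:edge}
If $S$ is closed and contains neither the edge $\ell$ nor its endpoints, then $|\St(\ell)\cap\St(S)|<\kappa w/4$.
\end{lemma}
\begin{proof}
Fewer than $\kappa w/8$ squares of $\St(\ell)$ belong to $S$ or have their opposite side in $S$. Any other square of $\St(\ell)\cap\St(S)$ has a side $\ell'$, meeting $\ell$ in an endpoint $v$, such that $\ell'$ or its other endpoint is in $S$. Then all $w$ squares of $\St(\ell')$ lie in $\St(v)\cap\St(S)$. For fixed $v$, distinct squares of $\St(\ell)$ give disjoint sets $\St(\ell')$. Since $v\notin f(S)$ and $v\notin S$, there are fewer than $\eta w$ of them. The total is less than $\kappa w/8+2\eta w\le\kappa w/4$.
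\end{proof}

\begin{lemma}\label{lem:contract}
Let $w$ be sufficiently large and put $\beta=\eta/(32w^2)$. Then $|f(S)|\le|S|/8$ whenever $|S|\le4\beta n$. Moreover, every $S_0$ with $|S_0|\le3\beta n$ lies in a closed set of size at most $\frac87|S_0|$.
\end{lemma}
\begin{proof}
We have $|S|/|\Gamma|\le\eta/8\le\kappa/32$. An edge of $f(S)$ has at least $\kappa w/16$ squares in $S$, or at least $\kappa w/16$ opposite edges in $S$. At most $64|S|/(\kappa w)$ edges are of the first kind. The edges of a given direction and a given label in $\Omega$, joined when they are opposite in a square, form the bipartite double of a Cayley graph of $\Gamma$. Apply~\eqref{eq:sampler} with $\xi=\kappa/32$ in each of these graphs and sum. At most $(32\lambda/\kappa)^2|S|$ edges are of the second kind.

At most $w|S|$ squares belong to $S$ or have a side in $S$. So at most $16|S|/(\eta w)$ vertices lie in $\eta w^2/4$ or more of these squares. For any other vertex of $f(S)$, there is one of the three remaining vertex types such that at least a fraction $\eta/4$ of its squares have their corner of that type in $S$. Passing to that corner is the left walk, the right walk, or their product. By~\eqref{eq:sampler} with $\xi=\eta/8$, there are at most $3(8\lambda/\eta)^2|S|$ such vertices.

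All four counts are $O(|S|/w)$, with constants depending only on $\kappa$. This proves the first claim. For the second, the sets $S_{j+1}=S_0\cup f(S_j)$ increase, have size at most $\frac87|S_0|$ by induction, and stabilize at a closed set.
\end{proof}

From now on $w$ and $\beta$ are fixed.

\subsection{Local moves}

Let $\Nb(\sigma)$ be the set of squares sharing a corner with a square of $\St(\sigma)$. With $b=36w^4$, each $\Nb(\sigma)$ has at most $b$ elements, and each square lies in at most $b$ of these sets.

The \emph{move} $\cM_\sigma$ is a channel on $\Nb(\sigma)$. It measures the stabilizers at all corners of the squares in $\St(\sigma)$ and applies a Pauli correction on $\St(\sigma)$. We describe the correction of an $X$-error $\zeta\in\mathbb F_2^n$. The correction of $Z$-errors is obtained by exchanging $U_0$ with $U_1$, and the codes with their duals. For $u\in U_1$, let $\zeta_u$ be the restriction of $\zeta$ to $\St(u)$. The syndrome at $u$ determines $\zeta_u+\cT$, and hence $\widehat\zeta_u$.

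\emph{Case 1: $\sigma\notin U_0$.} For each $x\in\St(\sigma)$, fix a corner $u(x)\in U_1$ of $x$. If $\sigma$ is a vertex or an edge, take the one that does not lie on $\sigma$. Flip $x$ if $\widehat\zeta_{u(x)}(x)=1$.

\emph{Case 2: $\sigma=v\in U_0$.} For $x\in\St(v)$, let $u(x)$ and $u'(x)$ be the neighbors of $v$ that share with it the row and the column of $x$, respectively. Put $Y(x)=\widehat\zeta_{u(x)}(x)$ and $Y'(x)=\widehat\zeta_{u'(x)}(x)$. Choose a decomposition
\begin{align}
Y+Y'+\widehat{Y+Y'}=N^\cc+N^\rr\label{eq:mismatch}
\end{align}
with columns of $N^\cc$ in $C_1$ and rows of $N^\rr$ in $C_2$. Flip the support of $Y+N^\rr$.

Let $\cE(S)$ be the space of maps $OV_0$, where $O$ is an operator supported on $\St(S)$.

\begin{theorem}[Monotone decoding]\label{thm:move}
Let $S$ be closed, let $\sigma\in\Sigma$, and put $S'=f(S)\cup(S\setminus\{\sigma\})$. Every Kraus operator of $\cM_\sigma$ maps $\cE(S)$ into $\cE(S')$.
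\end{theorem}
\begin{proof}
By linearity it suffices to treat Pauli errors, and by symmetry their $X$-part $\zeta$, which is supported on $\St(S)$. If $\sigma\in f(S)$, then $S'=S$ and the correction lies in $\St(S)$, so we are done. Assume $\sigma\notin f(S)$. Then $S'=S\setminus\{\sigma\}$ is closed. Outside $\St(\sigma)$ the error is unchanged and is already supported on $\St(S')$. Call $x\in\St(\sigma)\setminus\St(S')$ \emph{free}. No cell of a free square, other than possibly $\sigma$, belongs to $S$. We show that the new error vanishes on all free squares, up to a stabilizer supported on $\St(\sigma)$.

If $u\in U_1\setminus S$, then $|\zeta_u|<\eta w^2$, because $S$ is closed. Lemmas~\ref{lem:local} and~\ref{lem:edge} give
\begin{align}
\widehat\zeta_u=\zeta_u+\zeta_u^\cc+\zeta_u^\rr,\label{eq:estimate}
\end{align}
where a column of $\zeta_u^\cc$ or a row of $\zeta^\rr_u$ is zero unless the corresponding edge or one of its endpoints is in $S$.

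In Case 1, let $x$ be free. The two sides of $x$ at $u(x)$, and their endpoints, differ from $\sigma$ and thus lie outside $S$. By~\eqref{eq:estimate}, $\widehat\zeta_{u(x)}(x)=\zeta(x)$, so $x$ is corrected.

In Case 2, define a matrix $M^\rr$ on $\St(v)$ row by row. On the row shared with a neighbor $u\notin S$ it equals $\zeta_u^\rr$, and on the remaining rows it is zero. Define $M^\cc$ similarly from columns. The rows of $M^\rr$ lie in $C_2$, and the columns of $M^\cc$ lie in $C_1$. If $x$ is free, the column of $x$ at $u(x)$ corresponds to a side of $x$ not containing $v$, so $\zeta^\cc_{u(x)}(x)=0$. Likewise $\zeta^\rr_{u'(x)}(x)=0$. Thus, on free squares,
\begin{align*}
Y=\zeta+M^\rr,\qquad Y'=\zeta+M^\cc.
\end{align*}
It follows that $y:=Y+Y'+M^\rr+M^\cc$ is supported on $\St(v)\cap\St(S')$. As $v\notin f(S)$, we have $|y|<\eta w^2$. Write $y+\widehat y=y^\cc+y^\rr$ as in Lemma~\ref{lem:local}. Since $\widehat y=\widehat{Y+Y'}$, equation~\eqref{eq:mismatch} gives
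\begin{align*}
Z:=M^\rr+N^\rr+y^\rr=M^\cc+N^\cc+y^\cc\in C_1\otimes C_2.
\end{align*}
So $Z$ is an $X$-stabilizer. On free squares the new error is $\zeta+Y+N^\rr=Z+y^\rr$. A row on which $y^\rr$ is nonzero contains at least $\kappa w/4$ squares of $\St(S')$. By Lemma~\ref{lem:edge} applied to $S'$, its edge or one of the endpoints is in $S'$, so the row has no free square. Hence the new error equals $Z$ on free squares.
\end{proof}

\begin{corollary}\label{cor:sweep}
There is a channel each of whose Kraus operators maps $\cE(S_0)$ into $\mathbb CV_0$, for all $S_0$ with $|S_0|\le3\beta n$.
\end{corollary}
\begin{proof}
Enlarge $S_0$ to a closed set $S$ with $|S|\le4\beta n$, and run all moves in a fixed order. By Theorem~\ref{thm:move}, after $\sigma_1,\dots,\sigma_j$ the image lies in $\cE(T)$ for the closed set $T=f(S)\cup(S\setminus\{\sigma_1,\dots,\sigma_j\})$. A full sweep therefore replaces $S$ by the closed set $f(S)$. By Lemma~\ref{lem:contract}, $n$ sweeps reach the empty set.
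\end{proof}

\begin{remark}
By taking tensor products, Theorem~\ref{thm:move} and Corollary~\ref{cor:sweep} also hold for $h$ parallel copies of the code, with a symbol of $h$ qubits on each square. We keep the notation $V_0$, $\cM_\sigma$ and $\cE(S)$ for this version.
\end{remark}

\section{Codes Approaching the Bound}

\subsection{Blocks and shares}

Fix integers $0\le z_1\le z_2$, $D>z_1+2z_2$ and $s\ge1$ with $2^s\ge D$. The CSS construction from nested Reed--Solomon codes gives an inner code
\begin{align*}
[[D-z_1,\;D-z_1-2z_2,\;z_2+1]]_{2^s},
\end{align*}
which encodes $h=s(D-z_1-2z_2)$ qubits. Take a $D$-regular bipartite multigraph between the $n$ squares, now called \emph{blocks}, and $n$ qudits. Each edge of this graph carries a \emph{share}. A share consists of $s$ data qubits and a label register, whose basis is indexed by the subsets of size $D-z_1$ of the $D$ shares of its block. A qudit consists of its $D$ shares, so $q\le2^{(s+D)D}$. The logical system is the input of $h$ copies of the Tanner code, and
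\begin{align}
\frac kn\ge R_0\,\frac{D-z_1-2z_2}{D}\cdot\frac{s}{s+D}.\label{eq:rate}
\end{align}
For $D=s=1$ and $z_1=z_2=0$ the labels are trivial, $q=2$, and $k/n\ge R_0$. We call this the \emph{qubit layout}.

To \emph{write} a symbol to a set $W$ of $D-z_1$ shares, encode it there with the inner code and set all their labels to $W$. Denote this isometry by $J_W$. Let $\cJ$ be the span of all maps $J_W\otimes|\phi\rangle$, over all $W$ and all vectors $\phi$ on the other shares of the block.

To \emph{read} from a set $A$ of at least $D-z_2$ shares, measure their labels. If a strict majority equal $W$, apply the erasure decoder of the inner code to $A\cap W$. Otherwise output a fixed state. In both cases discard everything else in $A$. If the block was written to $W$, then
\begin{align*}
|A\cap W|\ge D-z_1-z_2>z_1\ge|A\setminus W|
\end{align*}
and $|W\setminus A|\le z_2$, so the read succeeds. By linearity, every Kraus operator of a read sends every $J\in\cJ$ to a map $\mathbb I\otimes|\phi'\rangle$, with $\phi'$ on the shares outside $A$.

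A \emph{lifted move} at $\sigma$ is specified by a set $W_x$ of $D-z_1$ shares for each $x\in\Nb(\sigma)$. It reads each of these blocks from $W_x$, applies $\cM_\sigma$, and writes each block back to $W_x$. Let $\cF(S)$ be the span of the maps $(\bigotimes_xJ_x)V_0$, where $J_x\in\cJ$ for $x\notin\St(S)$, and $J_x$ is an arbitrary linear map from the symbol to its $D$ shares for $x\in\St(S)$.

\begin{lemma}\label{lem:lift}
With $S,\sigma,S'$ as in Theorem~\ref{thm:move}, every Kraus operator of every lifted move at $\sigma$ maps $\cF(S)$ into $\cF(S')$.
\end{lemma}
\begin{proof}
The reads turn $(\bigotimes_xJ_x)V_0$ into a sum of terms
\begin{align*}
\Big(\bigotimes_{x\notin\Nb(\sigma)}J_x\otimes\bigotimes_{x\in\Nb(\sigma)}(\mathbb I\otimes|\phi_x\rangle)\Big)OV_0
\end{align*}
with $O$ supported on $\St(S)$. A Kraus operator of $\cM_\sigma$ acts only on the symbols that were read. By Theorem~\ref{thm:move}, it replaces $OV_0$ by $O'V_0$ with $O'$ supported on $\St(S')$. Writing turns each $\mathbb I\otimes|\phi_x\rangle$ into an element of $\cJ$. Every $x\notin\Nb(\sigma)$ with $J_x\notin\cJ$ lies in $\St(S)\setminus\St(\sigma)\subseteq\St(S')$. Expanding $O'$ in product operators completes the proof.
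\end{proof}

\subsection{The repair channels}

Give each qudit $i$ a collection of lists of $m$ cells. A \emph{list operation} for $i$ resets qudit $i$ to $|0\rangle$ and then performs lifted moves at the cells of one of its lists, using any sets $W_x$ that avoid qudit $i$. It has the form $(\cR\otimes\id)\circ\Tr_i$, where $\cR$ acts on at most $mbD$ qudits.

Take $n$ large and put $n_0=\lfloor\beta n/(4D)\rfloor$. Call the lists \emph{covering} if, for any $n_0$ distinct qudits and any choice of one list for each, at most $\beta n/2$ cells appear in none of the chosen lists.

\begin{theorem}[Codes from covering lists]\label{thm:lists}
Suppose that the lists are covering, and that for every set $X$ of at most $\Delta n$ qudits, at most $\beta n$ blocks have more than $z_2$ shares in $X$. Then there is a subsystem code with the above logical system and $d>\Delta n$ for which every list operation is a repair.
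\end{theorem}
\begin{proof}
We apply Theorem~\ref{thm:KL} to an isometry $V\in\cF(\emptyset)$ that writes each block to a fixed set of shares. Fix a finite sequence of list operations, and consider the maps obtained from $V$ by applying their Kraus operators. Divide the sequence into \emph{epochs}. An epoch ends with the operation that brings the number of distinct qudits reset in it to $n_0$. The last epoch may be incomplete.

We claim that at the start of each epoch these maps lie in $\cF(S_0)$ for some $S_0$ with $|S_0|\le\beta n$. This holds initially. Assume it for one epoch, and let $B$ be the set of blocks with a share in a qudit reset during that epoch. Then $|B|\le\beta n/4$. By Lemma~\ref{lem:contract}, $S_0\cup B$ lies in a closed set $S$ with $|S|\le2\beta n$. At any moment of the epoch, let $\Sigma_0$ be the set of cells whose move has been performed in it so far, and put
\begin{align*}
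T=f(S)\cup B\cup(S\setminus\Sigma_0).
\end{align*}
This set is closed, as it lies between $f(S)$ and $S$. The maps lie in $\cF(T)$ throughout the epoch. Indeed, a reset preserves $\cF(T)$ because $B\subseteq T$, and Lemma~\ref{lem:lift} handles each move because $f(T)\subseteq f(S)$. At the end of a complete epoch, the covering property gives
\begin{align*}
|T|\le\frac{\beta n}4+\frac{\beta n}4+\frac{\beta n}2=\beta n.
\end{align*}
This proves the claim. It also shows that after the whole sequence the maps lie in $\cF(S)$ for some $S$ with $|S|\le2\beta n$.

Now let $|X|\le\Delta n$, and let $B_X$ be the set of blocks with more than $z_2$ shares in $X$. Define $\cD_X$ as follows. Replace each block of $B_X$ by a symbol in a fixed state, and read every other block from its shares outside $X$. Each Kraus operator of this step, combined with $\Tr_X$, maps $\cF(S)$ into $\cE(S\cup B_X)$, and $|S\cup B_X|\le3\beta n$. Then apply the channel of Corollary~\ref{cor:sweep} and invert $V_0$. All Kraus operators of the overall channel on $L$ are scalars, so that channel is the identity. Since $\cD_X$ does not depend on the sequence, Theorem~\ref{thm:KL} applies.
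\end{proof}

\subsection{Locally correctable codes}

\begin{theorem}[Optimal subsystem qLCCs]\label{thm:main}
Fix $R>0$ and $0<\varepsilon\le\Delta$. Consider sequences of subsystem $(r,\lfloor\varepsilon n\rfloor)$-qLCCs with $n\to\infty$, $k\ge Rn$ and $d>\Delta n$.
\begin{enumerate}
\item Over any alphabets, every such sequence has $r\ge\log_2n-\log_2\log_2n-O(1)$. If $r=o(n)$, then
\begin{align*}
R+2\Delta+\varepsilon\le1.
\end{align*}
\item If $R+2\Delta+\varepsilon<1$, such a sequence exists with $r=O(\log n)$ and with $q$ depending only on $R,\Delta,\varepsilon$.
\item If $R<1$ and $\varepsilon=\Delta$ is sufficiently small in terms of $R$, such a sequence exists with $r=O(\log n)$ and $q=2$.
\end{enumerate}
\end{theorem}
\begin{proof}
1) The availability is at least $\lfloor\varepsilon n\rfloor/r$, so Theorem~\ref{thm:locality} gives $r2^r\ln(1/\Delta)\ge\lfloor\varepsilon n\rfloor$. This implies the bound on $r$. The second assertion follows from Theorem~\ref{thm:singleton}.

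2) Choose $R_0\in(0,1)$ and $\xi>0$ with $R_0(1-\varepsilon-2\Delta-4\xi)>R$. Section~\ref{sec:tanner} then fixes $b$ and $\beta$. Choose $D\ge3/\xi$ with $4/(\xi^2D)\le\beta/(64b)$, and set
\begin{align*}
z_1=\lceil(\varepsilon+\xi)D\rceil,\qquad z_2=\lceil(\Delta+\xi)D\rceil.
\end{align*}
Then $D-z_1-2z_2\ge(1-\varepsilon-2\Delta-4\xi)D$, and~\eqref{eq:rate} gives $k\ge Rn$ for a large constant $s$.

Distribute the shares using a $D$-regular bipartite multigraph with normalized second singular value at most $2/\sqrt D$. Such graphs exist in all sizes~\cite{MSS}. By~\eqref{eq:sampler}, if $|X|\le\Delta n$, at most $\beta n/(64b)$ blocks have more than $z_2$ shares in $X$. Likewise, if $|E|\le\varepsilon n$, at most $\beta n/(64b)$ blocks have more than $z_1$ shares in $E$. Say that $E$ \emph{obstructs} $\sigma$ if $\Nb(\sigma)$ contains one of the latter blocks. At most $\beta n/64$ cells are obstructed, and every other cell has a lifted move that avoids $E$.

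Give each qudit $n^2$ lists of length $m=\lceil16\beta^{-1}\ln n\rceil$, with all entries independent and uniform in $\Sigma$. A set of more than $\beta n/2$ cells has density at least $\beta/4$. A union bound over the chosen lists and the omitted set shows that the covering property fails with probability at most
\begin{align*}
n^{3n_0}\,4^n\exp(-\beta mn_0/4)\le4^nn^{-n_0}=o(1).
\end{align*}
For a fixed $E$, a list has no obstructed cell with probability at least $(1-\beta/64)^m\ge\exp(-\beta m/32)\ge1/(2\sqrt n)$. So the probability that, for some $E$ and some $i\in E$, all lists of $i$ contain an obstructed cell is at most
\begin{align*}
n2^n\exp(-n^{3/2}/2)=o(1).
\end{align*}
Fix lists for which neither event occurs. Theorem~\ref{thm:lists} gives the required code with $r\le mbD=O(\log n)$.

3) Use the qubit layout with $R_0=R$ and $\varepsilon=\Delta\le\beta/(64b)$. Both block counts in part 2 then hold trivially, and the lists are chosen in the same way.
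\end{proof}

\subsection{Codes with availability}

\begin{theorem}[Availability with optimal order of locality]\label{thm:avail}
Let $R,\Delta>0$ with $R+2\Delta<1$. There are constants $q$ and $c$ such that, for infinitely many $n$ and all integers $t$ with $2\le t\le n/(c\ln n)$, some subsystem code has $k\ge Rn$, $d>\Delta n$, availability $t$, and locality $r\le c\ln t$. If $\Delta$ is sufficiently small in terms of $R$, one can take $q=2$.
\end{theorem}
\begin{proof}
Use the layout from part 2 of Theorem~\ref{thm:main} with $\varepsilon=0$ and with $z_1$ set to $0$. For $q=2$, use the qubit layout with $R_0=R$ and $\Delta\le\beta$. The \emph{footprint} of $\sigma$ is the set of qudits holding a share of a block in $\Nb(\sigma)$. Each footprint has at most $bD$ qudits, and each qudit lies in at most $bD$ footprints. Put
\begin{align*}
m=\lceil8\beta^{-1}(\ln t+3n/n_0)\rceil=O(\log t).
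\end{align*}
For each qudit $i$, draw $t$ lists of length $m$ one after another. Each entry is uniform among the cells whose footprint avoids $i$ and all footprints used in earlier lists of $i$. For large $c$, this excludes at most $bD(1+tmbD)\le\beta n/4$ cells.

Conditionally on all earlier draws, an entry therefore lands in any given set of more than $\beta n/2$ cells with probability at least $\beta/8$. The covering property fails with probability at most
\begin{align*}
2^nt^{n_0}4^n\exp(-\beta mn_0/8)\le8^n\exp(-3n)<1.
\end{align*}
Fix covering lists and apply Theorem~\ref{thm:lists}. By construction, the $t$ helper sets of each qudit are pairwise disjoint and have size at most $mbD$.
\end{proof}

\begin{remark}
By Theorem~\ref{thm:locality}, rate $R$ forces $r\ge\log_2t-\log_2\ln(1/R)$, and the quantum Singleton bound forces $R+2\Delta\le1$ asymptotically. Thus Theorem~\ref{thm:avail} is optimal both in the order of the locality and in the rate--distance tradeoff. By Corollary~\ref{cor:stab}, none of the codes in Theorems~\ref{thm:main} and~\ref{thm:avail} is a subspace code or a subsystem stabilizer code.
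\end{remark}

\section{Conclusion}

Disjoint helper sets are impossible when repairs restore a fixed encoding, but they become possible in non-stabilizer subsystem codes whose gauge state changes over time. For such codes we determined the asymptotic region $R+2\Delta+\varepsilon\le1$ of sublinear local correction over large alphabets, up to its boundary. We also showed that the optimal locality at positive rate is $\Theta(\log n)$ for local correction and $\Theta(\log t)$ for availability $t$, within the ranges stated above. Our lists are chosen at random and our constants are large. It remains open to find explicit or short examples, to determine the best tradeoff over qubits, and to tolerate noise during the repairs.

\end{document}
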